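# Missing Pieces: How Many Clients Does Federated Clustering Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot federated $k$-means can be played as a jigsaw game: every client runs Lloyd's algorithm, and the server assembles the centroids that came out right. The existing guarantee says that the assembled centroids are accurate. It does not say that every true center is among them. We ask how many randomly initialized clients are needed for this, under the Stochastic Ball Model. On the line, the worst-case answer is $\Theta(k^{5/2})$, and it drops to $\Theta(\log^2k)$ when the distances between centers are polynomially related. In the plane it is $e^{\Theta(k)}$: exponentially many independent clients can all miss the same $k/50$ centers, even with IID data, infinite samples and arbitrarily small balls. In high dimension, $e^{\Omega(\sqrt k)}$ clients can be necessary even when all distances between centers agree within a factor $3/2$. Finally, in fixed dimension, $O(\log k)$ clients suffice if they stop after a fixed number of iterations.

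## 1 Introduction

Lloyd's algorithm (Lloyd, 1982) often ends at a poor local solution of the $k$-means problem. On well-separated data, such a solution is still partly correct. Some of its centroids lie at true centers, while others lie between several of them (Qian et al., 2021).

Xu et al. (2024) built a federated algorithm, FeCA, on this fact. Each client discards its centroids of the second kind, and the server groups and averages the rest. The hope is that a center lost by one client is found by another, so that the clients succeed together although each fails alone.

Their main theorem places each output centroid near some true center. Recovering the global solution also requires the converse, that each true center is reported by some client. Xu et al. note that this can fail, and treat the failure as an extreme case, such as all clients reaching the same local solution. This leaves a basic question open: **how many clients does it take until no piece of the puzzle is missing?**

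Coupon collecting suggests $O(\log k)$, because a given cluster receives a random seed with constant probability. However, a cluster need not keep its seed. An unseeded neighbor can pull the seed away, and the vacancy can then pass from cluster to cluster. The question therefore concerns entire trajectories of Lloyd's algorithm.

We determine the worst-case answer on the line up to a constant factor, and in the plane up to a constant in the exponent. On the line the jigsaw always works with polynomially many clients, and it can be far more efficient than keeping the best client's solution. In the plane there are configurations where every client loses the same linear number of centers.

## 2 Related Work

**Federated clustering.** Dennis et al. (2021) analyze a one-shot method for clients that each see few clusters. Recent one-shot methods address further kinds of heterogeneity (Zhang et al., 2026). FeCA relies instead on the structure of local solutions (Qian et al., 2021; Chen et al., 2024). Those results describe the form of a local solution, but not the probability that a given center appears in it.

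**Random initialization.** The closest earlier results are by Jin et al. (2016) for EM and Hong et al. (2022) for Lloyd's algorithm. They give mixtures on which one run reaches the global solution with probability $e^{-\Omega(k)}$. This rules out keeping the best run, but allows different runs to fail in different places. Our Theorem 4.2 rules out the union of the runs, and Theorem 4.1 shows that no such result holds on the line. The standard positive bound waits $e^{O(k)}$ runs for one seed in every cluster (e.g., Yan et al., 2017). Other guarantees use more than $k$ seeds (Dasgupta & Schulman, 2007; Zhou et al., 2025). Lederman et al. (2026) prove a different failure of Lloyd's algorithm, caused by strong noise.

**Pooling solutions.** Combining the centroids of several runs is an established heuristic (Bradley & Fayyad, 1998; Baldassi, 2019). We know of no earlier sharp bound on the number of Lloyd runs needed to cover all centers.

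**Techniques.** Monotonicity of Lloyd's map on the line is folklore, and our counting uses classical facts about parking functions and random walks. Trapping surplus centroids is the idea of Jin et al. (2016). Vattani (2011) used planar gadgets at growing scales for running-time lower bounds. The cone argument behind Section 5 is due to Yao (1982).

## 3 Background

**Stochastic Ball Model.** The data distribution is uniform on closed balls $B_1,\dots,B_k\subset\mathbb R^d$ of radius $r$, with centers $\theta_1,\dots,\theta_k$. We give each ball mass $1$. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest distances between centers, and call $\Phi=\Delta_{\max}/\Delta_{\min}$ the *spread*. We always assume $\Delta_{\min}\ge16r$.

**Clients.** As in the theory of Xu et al. (2024), every client has an infinite sample from this distribution. Each client independently draws $k$ IID *seeds* from it and runs Lloyd's algorithm.

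The *cluster* of a centroid is the data in its Voronoi cell. In one step, each centroid moves to the mean of its cluster, or stays in place if the cluster has mass zero. In either case it remains in the interior of its cell, so centroids are almost surely distinct at all times. A centroid *serves* a ball if its cluster contains positive mass from that ball.

**Conventions.** The number $k$ is sufficiently large. The symbols $\gamma$ and $C$ denote positive absolute constants that may change from line to line.

### 3.1 Pieces of a Local Solution

A ball is *fitted* at time $t$ if it contains a centroid that serves no other ball. Such centroids correspond to the one/many-fit-one centroids that FeCA is designed to keep.

A client *holds piece $s$* if $B_s$ is fitted at infinitely many times. Let $p_s$ be the probability of this event. The puzzle is *complete* if every piece is held by some client. We study

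$$M^*=\min\{M:\ M\text{ clients complete the puzzle with probability at least }1/2\}.$$

A client with one seed in every ball holds all pieces. This has probability $k!/k^k\ge e^{-k}$, so always $M^*\le\lceil e^k\rceil$.

## 4 Completing the Jigsaw

### 4.1 Theoretical Analysis

**Theorem 4.1 (The line).** *Let $d=1$.*

*(a) Every configuration has $M^*\le Ck^{5/2}$, and some configuration has $M^*\ge\gamma k^{5/2}$.*

*(b) If $\Phi\le e^{\sqrt k}$, then $M^*\le C\log\Phi\,\log k$. For every $\Phi_0\in[k^{10},e^{\sqrt k}]$, some configuration with $\Phi\le\Phi_0$ has $M^*\ge\gamma\log\Phi_0\,\log k$.*

*The lower bounds hold for every $r\le\Delta_{\min}/16$.*

**Theorem 4.2 (The plane).** *There are centers in $\mathbb R^2$ with $\Phi\le k^{6k}$ such that the following holds for every $r\le k^{-2k}$. Take any $M\le e^{\gamma k}$ clients. With probability at least $1-e^{-\gamma k}$, at all sufficiently late times, each of $\theta_1,\dots,\theta_{\lfloor k/50\rfloor}$ is at distance more than $\Delta_{\min}$ from the convex hull of all $Mk$ centroids. In particular, $M^*=e^{\Theta(k)}$.*

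The proofs are in Appendices A and B. We comment on the conditions.

- **Separation.** The upper bounds need only $\Delta_{\min}\ge16r$. The lower bounds persist as $r\to0$, so they hold under the stronger separation assumed by Xu et al. (2024).
- **Aggregation.** In the upper bounds, each piece is a centroid that equals $\theta_s$ from time $1$ on, with cluster exactly $B_s$. Theorem 4.2 applies to any server that outputs averages of received centroids, as FeCA does.
- **Seeding.** Xu et al. do not specify an initialization, and we use that of Hong et al. (2022). Under the separation of Xu et al., $k$-means++ (Arthur & Vassilvitskii, 2007) would leave no puzzle to solve. It seeds some ball twice with probability only $O(k^2r^2/\Delta_{\min}^2)$.

Theorem 4.1 confirms that assembling can beat selecting. For square $k$, place $\sqrt k$ distant groups of $\sqrt k$ balls on a line, with polynomial spread. If every group has a seed, no centroid changes group. So one client can hold all pieces only if some group has no seed or all groups have exactly $\sqrt k$, which has probability $e^{-\Omega(\sqrt k)}$. Yet $O(\log^2k)$ clients complete the puzzle.

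### 4.2 Discussions on Dimension

Suppose the centers lie at rapidly growing distances from the origin. An unseeded ball takes a centroid from a ball nearer the origin, so vacancies travel inward. On the line, a vacancy passes through every ball on its way and uses up the first spare seed it meets. Vacancies and spare seeds are equally numerous, so their balance is a critical random walk. This produces the exponent $5/2$.

In the plane, vacancies can bypass spare seeds. We arrange two nearly perpendicular families of balls so that centroids pass from one to the other in only one direction. A linear number of spare centroids is trapped, and the corresponding vacancies collect at the origin.

### 4.3 Discussions on Spread

The difference between the line and the plane is already present at linear spread. Appendix B allows the number of seeds to differ from the number of balls by $0.1\%$. Build its configuration with $m=\lfloor\log k/(6\log\log k)\rfloor$ balls. Put the other $k-m$ balls in an evenly spaced row, at a distance of twice the larger diameter of the two groups.

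With probability $1-e^{-\gamma m}$, the small group receives an admissible number of seeds, and the groups then evolve separately. This gives $\Phi=O(k)$ and $M^*\ge k^{\gamma/\log\log k}$, compared with $O(\log^2k)$ on the line.

In high dimension, even constant spread does not help.

**Theorem 4.3 (Evenly spaced centers).** *There are centers in $\mathbb R^{k-1}$ with $\Phi\le3/2$ such that $M^*\ge e^{\gamma\sqrt k}$ for all sufficiently small $r$.*

The proof is in Appendix C.

## 5 Early Stopping

The vacancies in Theorem 4.2 need time to travel. Clients that stop early therefore keep pieces that they would later lose.

**Proposition 5.1.** *For all $d$ and $T$ there is $\gamma_{d,T}>0$ such that, in every configuration in $\mathbb R^d$, each ball is fitted at time $T$ with probability at least $\gamma_{d,T}$. Hence $O_{d,T}(\log k)$ clients stopped at time $T$ jointly fit all balls with probability at least $1-1/k$.*

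The proof is in Appendix D.

## 6 Conclusions and Future Works

Independent clients need not lose different centers. On the line their solutions cover all centers after polynomially many runs, while in the plane running Lloyd's algorithm to convergence can erase the same centers at every client.

**Towards other settings.** Our results concern infinite samples, uniform seeding, and centroids that stay in place when their clusters are empty. We do not know the order of $M^*$ in the plane at polynomial spread, even for a square grid. We also do not know it for $k$-means++ at constant separation.

## A Proof of Theorem 4.1

The proof has four steps.

- **Step 1** gives a condition on the seed counts that protects a ball forever.
- **Step 2** bounds its probability and proves the upper bounds.
- **Step 3** gives a necessary condition in a particular configuration.
- **Step 4** bounds its probability and proves the lower bounds.

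**Tools and notations.** On the line, cells are intervals and centroids keep their order. We use four standard facts.

- **(T1)** If $[a,b]$ and $[a',b']$ have positive mass, $a\le a'$ and $b\le b'$, then the mean of the first is at most that of the second.
- **(T2)** (Konheim & Weiss, 1966.) There are $z(z+n)^{n-1}$ sequences of $n$ positive integers whose $j$-th smallest entry is at most $j+z-1$ for all $j$.
- **(T3)** (Pitman, 2006, §6.1.) Let $N_1,\dots,N_m$ be exchangeable nonnegative integer random variables, $W(j)=\sum_{i\le j}(N_i-1)$, and $z\ge1$. Then $W$ first hits $-z$ at time $m$ with probability $\frac zm\mathbb P(W(m)=-z)$.
- **(T4)** (Joag-Dev & Proschan, 1983.) The coordinates of independent multinomial vectors are negatively associated. So increasing events that depend on disjoint sets of coordinates satisfy $\mathbb P(\bigcap E_g)\le\prod\mathbb P(E_g)$.

### A.1 Step 1 (A barrier)

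Order the centers increasingly and fix $s$. We divide the centers to the right of $\theta_s$ into consecutive *blocks* with means $\mu_1,\mu_2,\dots$. Put $\mu_0=\theta_s$. Let $f_j$ be the first center not yet used, and put $\sigma_j=f_j-\mu_{j-1}\in[\Delta_{\min},\Delta_{\max}]$. Block $j$ is the longest run of centers that starts at $f_j$ and has mean

$$\mu_j\le f_j+\tfrac34\sigma_j .$$

Among the first $m$ balls to the right of $B_s$, let $h(m)$ count those that start a block, and let $S(m)$ count the seeds. Make the mirror-image definitions on the left.

**Lemma A.1.** *Suppose $B_s$ has exactly one seed, and $S(m)\ge h(m)$ for all $m$ on both sides. Then, from time $1$ on, some centroid equals $\theta_s$ and has cluster $B_s$.*

*Proof.* Call the seed in $B_s$ $c_0$, and the following ones $c_1<c_2<\cdots$. At time $0$,

$$c_0\in B_s,\qquad c_1\ge f_1-r,\qquad c_j\le\mu_j+r\ \text{ for every block }j, \tag{1}$$

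and likewise on the left. A side without balls imposes no condition. We show that these inequalities persist.

Under (1), the cell of $c_j$, $j\ge1$, has left endpoint

$$\frac{c_{j-1}+c_j}2\le\frac{\mu_{j-1}+\mu_j}2+r\le f_j-\frac{\sigma_j}8+r\le f_j-r .$$

So its endpoints are at most those of $[f_j-r,\,f_{j+1}-r]$, where $f_{j+1}=\infty$ for the last block. That interval has mean $\mu_j$. By (T1), $c_j$ either stays in place or moves to a point at most $\mu_j$.

The boundary between $c_0$ and $c_1$ lies in $[\theta_s+r,f_1-r]$, and likewise on the left. Hence $c_0$ has cluster $B_s$, and $c_1$ remains at least $f_1-r$. ∎

On each side of $s$, subtract the number of blocks from the number of balls. Let $D_s$ be the larger of the two differences, and put $\ell=\lceil\log\Phi\rceil$.

**Lemma A.2.** *(i) $h(m)\le\min\{m,\ 3m/4+\ell\}$. (ii) For every integer $D\ge0$, at most $4D+2$ indices $s$ have $D_s\le D$.*

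*Proof.* Suppose block $j$ has $q$ centers and is not the last. Write $x=\mu_j-f_j$. Maximality of the block gives $x+\sigma_{j+1}/(q+1)>\frac34\sigma_j$. Its centers lie in $[f_j,f_{j+1}]$ and one equals $f_j$. Thus $x\le\frac{q-1}q(x+\sigma_{j+1})$, that is, $x\le(q-1)\sigma_{j+1}$. Together these give

$$\frac{\sigma_{j+1}}{\sigma_j}>\frac{3(q+1)}{4q^2}\ge\Big(\frac32\Big)^{4-3q}. \tag{2}$$

If $h(m)=j+1$, the first $j$ blocks contain at most $m-1$ centers. Multiplying (2) over them gives $4j-3(m-1)\le\log_{3/2}\Phi$, which implies (i).

Now let $s<i<s'$. If $\{\theta_i\}$ is a block to the right of $s$, then (2) with $q=1$ gives $\theta_{i+1}-\theta_i>\theta_i-\theta_{i-1}$. If it is a block to the left of $s'$, the opposite inequality holds. So in one of the two divisions, $\theta_i$ lies in a block of size at least two. At most $2D_s+2D_{s'}$ centers do so. Therefore $s'-s-1\le2D_s+2D_{s'}$, which implies (ii). ∎

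### A.2 Step 2 (The upper bounds)

**Lemma A.3.** *The hypothesis of Lemma A.1 has probability at least $\gamma\sqrt{1+D_s}\,k^{-5/2}$. If $\Phi\le e^{\sqrt k}$, it also has probability at least $\gamma/\ell$.*

*Proof.* By Stirling's formula, with probability at least $\gamma k^{-1/2}$ there is one seed in $B_s$ and each side has as many seeds as balls. Given this, the two sides are independent.

Consider a side with $n\ge1$ balls and $n-D$ blocks. Let $\tau$ be the first $m$ with $S(m)<m$, or $\infty$ if there is none. Since $h(m)\le\min\{m,n-D\}$, it suffices that $\tau>n-D$. By (T2), $\mathbb P(\tau=\infty)=(n+1)^{n-1}/n^n\ge1/k$. For $1\le u\le D/2$, (T3) gives

$$\mathbb P(\tau=n-u)=\frac{\mathbb P\big(\mathrm{Bin}(n,u/n)=u+1\big)}{n-u}\ge\frac{\gamma}{k\sqrt u}.$$

Summing, $\mathbb P(\tau>n-D)\ge\gamma\sqrt{1+D}/k$. Multiplying the bounds for the two sides proves the first claim.

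For the second claim, first give the balls other than $B_s$ independent Poisson counts with mean $\lambda=1-\delta$, where $\delta=1/(8\sqrt\ell)$. Extend the counts on each side to an infinite IID sequence. By Lemma A.2(i), it suffices that on each side

$$\tau>4\ell\qquad\text{and}\qquad S(m)-S(4\ell)\ge\tfrac34(m-4\ell)\ \text{ for all }m>4\ell .$$

These two events are independent. The second has probability at least $\gamma$, because $\lambda\ge7/8$ gives a random walk with positive drift. For the first, (T3) yields

$$\mathbb P(\tau=m)=\frac{e^{-\lambda m}(\lambda m)^{m-1}}{m!}\ge\gamma m^{-3/2}e^{-\delta^2m}.$$

The sum over $4\ell<m\le8\ell$ is at least $\gamma/\sqrt\ell$. So $S\ge h$ on both sides with probability at least $\gamma/\ell$.

The total count exceeds $k-1$ with probability at most $e^{-\gamma\delta^2k}=o(1/\ell)$. Adding seeds preserves $S\ge h$, so the bound $\gamma/\ell$ also holds with exactly $k-1$ seeds outside $B_s$. Finally, $B_s$ has exactly one seed with probability at least $1/e$. ∎

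The puzzle is incomplete with probability at most $\sum_se^{-Mp_s}$. By Lemmas A.1–A.3, this is at most

$$\sum_{D\ge0}(4D+2)\exp\big(-\gamma\sqrt{1+D}\,Mk^{-5/2}\big).$$

If $\Phi\le e^{\sqrt k}$, it is also at most $ke^{-\gamma M/\ell}$. Both upper bounds follow.

### A.3 Step 3 (A necessary condition)

A *funnel* with arms $a,b\ge2$ has centers $\theta_0=0$, $\theta_j=10^j$ for $1\le j\le b$, and $\theta_{-j}=-10^j$ for $1\le j\le a$. Here $r\le5/8$. We allow any number $K\ge1$ of seeds.

Write the centroids as $c_1<\dots<c_K$, with $c_i=-\infty$ for $i<1$ and $c_i=\infty$ for $i>K$. Call $i\in\{1,\dots,K\}$ *good* if

$$c_{i+j}<10^{j+1}-r\quad(1\le j\le b),\qquad c_{i-j}>-10^{j+1}+r\quad(1\le j\le a).$$

**Lemma A.4.** *An index that is good at time $t+1$ is good at time $t$.*

*Proof.* We first note that each gap between consecutive balls always contains at most one centroid. This holds at time $0$. If the mean of a cluster lies in a gap, its cell covers the whole gap, so no other centroid is there after the step. Otherwise, all centroids in the gap after the step were there before it.

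Suppose that $i$ is not good at time $t$. By symmetry, let $c_{i+j}\ge10^{j+1}-r$. If this still holds at time $t+1$, we are done. If not, $c_{i+j}$ serves a ball of index at most $j$. Hence, at time $t$,

$$c_i\le c_{i+j-1}<2(10^j+r)-(10^{j+1}-r)<-77 .$$

Since $c_{i-1}$ and $c_i$ cannot share the gap between $B_{-2}$ and $B_{-1}$, we have $c_{i-1}\le-100+r$. The cell of $c_{i-1}$ lies to the left of $-77$, so this inequality also holds at time $t+1$. Thus $i$ is again not good. ∎

**Lemma A.5.** *If $B_0$ is fitted infinitely often, then some index is good at time $0$.*

*Proof.* Each step lowers the $k$-means objective by at least the sum, over centroids, of cluster mass times squared displacement. So at all late times, every centroid whose cluster has mass at least $1/2$ is within $1/2$ of its cluster's mean. Choose such a time $t$ at which $B_0$ is fitted by some $c_i$.

We claim that no centroid serves two balls. Otherwise, by symmetry, some centroid $c$ serves $B_{j-1}$ and $B_j$ with $j\ge1$. Choose the largest such $j$. Then $c>c_i\ge-r$, so the smallest index $m$ of a ball served by $c$ is nonnegative. Comparing $c$ with $c_i$ on $B_m$ gives $c<2\theta_m+3r$.

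If $c$ has at least half of $B_j$, its cluster has mean at least

$$\frac{10^j}{2(j-m)+1}-r\ \ge\ 2\theta_m+\frac{10}3-r\ >\ c+\frac12 ,$$

a contradiction. Otherwise the cell of $c$ ends inside $B_j$, and the next centroid satisfies

$$c'\ge2(10^j-r)-c>10^j+r+\tfrac12 .$$

This centroid has more than half of $B_j$ and, by the choice of $j$, nothing else. Its cluster's mean lies in $B_j$, again a contradiction.

By the claim, at time $t+1$ every ball contains a centroid and $c_i\in B_0$. So $i$ is good at time $t+1$, and Lemma A.4 applies. ∎

### A.4 Step 4 (The lower bounds)

**Part (a).** Take one funnel with $a+b+1=k$ and $|a-b|\le1$. With $k$ seeds, a good index must be $i=a+1$. If it is good at time $0$, then $c_i$ lies in one of the three middle balls. Also, $c_{i+j}$ lies in a ball with index in $[-1,j]$, and symmetrically for $c_{i-j}$. By Lemma A.5, (T2) with $z=3$, and Stirling's formula,

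$$p_0\le\frac1{k^k}\cdot\frac{k!}{a!\,b!}\cdot3\cdot3(a+3)^{a-1}\cdot3(b+3)^{b-1}\le Ck^{-5/2}.$$

The bound follows from $M^*\ge1/(2p_0)$.

**Part (b).** Put $n=\lfloor\frac14\log_{10}\Phi_0\rfloor$, so that $\log k\le n\le\sqrt k$. Divide the $k$ balls into $G=\lfloor k/(2n+1)\rfloor$ funnels with arms in $[n,2n]$. Place their middle balls $10^{2n+1}$ apart. The spread is at most $k10^{2n}\le\Phi_0$.

Except with probability $ke^{-2n}\le1/k$, a client seeds every funnel. The funnels then evolve separately, because the distances between them exceed their diameters.

For funnel $g$, let $E_g$ be the event that, for every $1\le j\le n$, its balls $-1,\dots,j$ contain at least $j+2$ seeds, and so do its balls $-j,\dots,1$. This event is increasing in the seed counts, and it occurs if some index is good at time $0$.

First use IID Poisson$(1)$ counts, and let $Z$ count the seeds in the three middle balls. Then $E_g$ requires $Z\ge3$. It also requires two independent walks as in (T3) to avoid $-(Z-2)$ for $n-1$ steps. Each walk hits this value almost surely, and first does so at time $m$ with probability at most $Zm^{-3/2}$. Hence

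$$\mathbb P(E_g)\le C\,\mathbb E[Z^2]/n\le C/n .$$

A Poisson$(k)$ variable is at least $k$ with probability at least $1/2$. Since $E_g$ is increasing, $\mathbb P(E_g)\le C/n$ also holds with exactly $k$ seeds.

By Lemma A.5 and (T4), $M$ clients complete the puzzle with probability at most

$$\frac Mk+\Big(1-(1-C/n)^M\Big)^G\le\frac Mk+\exp\big(-Ge^{-2CM/n}\big).$$

Since $G\ge\sqrt k/3$, this tends to zero for $M=\lfloor n\log k/(8C)\rfloor$. This proves Theorem 4.1. ∎

## B Proof of Theorem 4.2

We analyze one client and allow any number $K$ of seeds with $|K-k|\le k/1000$.

- **Step 1** determines which centroids a ball prefers.
- **Step 2** reduces the early iterations to a discrete rule.
- **Step 3** shows that this rule traps a linear surplus of centroids.
- **Step 4** shows that the balls nearest the origin are then lost.

**Construction and notations.** Put $n=\lfloor k/6\rfloor$, $n_0=k-2n$ and $R_j=k^{6j}$. Let $\theta_j=R_ju_j$ for $1\le j\le k$, with unit vectors $u_j$ as follows.

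| Name | Index $j$ | Polar angle of $u_j$ |
|---|---|---|
| low | $1,\dots,n_0$ | $\pi/4$ |
| source | $x_q=n_0+2q-1$, $\ 1\le q\le n$ | $-2q/k$ |
| trap | $y_q=n_0+2q$, $\ 1\le q\le n$ | $\pi/2-(2q+1)/k$ |

Then $\Phi\le k^{6k}$. Say that $j$ *sees* $i$ if $i\le j$ and $\langle u_i,u_j\rangle>0$. The angle between $u_{x_p}$ and $u_{y_q}$ is $\pi/2+(2(p-q)-1)/k$. All other angles are at most $\pi/4+1/3$. Consequently $|\langle u_i,u_j\rangle|\ge1/(2k)$ for all $i,j$, and

$$\text{$j$ sees every $i\le j$, except that no source sees a trap.} \tag{3}$$

### B.1 Step 1 (Levels)

A point $c$ has *level* $j$ if $c=\lambda\theta_j+w$ with $k^{-3}\le\lambda\le1$ and $\|w\|\le2R_{j-1}$. Its norm then lies in $[R_j/(2k^3),2R_j]$, so a point has at most one level. All points of $B_j$ have level $j$. A level is *occupied* if some centroid has it.

For a data point $x$, define the *score* $\varphi_x(c)=2\langle x,c\rangle-\|c\|^2$. The nearest centroid is the one with the largest score.

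**Lemma B.1.** *Let $x\in B_j$.*

*(i) If $c$ has level $i$ and $j$ sees $i$, then $\varphi_x(c)\ge R_iR_j/k^5$.*

*(ii) If $c$ has level $i$ and $j$ does not see $i$, then $\varphi_x(c)<0$.*

*(iii) If $\|c\|\le6R_{i-1}$, then $\varphi_x(c)<R_iR_j/k^5$.*

*(iv) A centroid that has mass at least $1/K$ from $B_j$ and serves no ball above $j$ moves to level $j$.*

*Proof.* Let $c=\lambda\theta_i+w$ have level $i$. If $i<j$, expanding gives

$$\varphi_x(c)=2\lambda R_iR_j\big(\langle u_i,u_j\rangle+O(k^{-3})\big).$$

If $i=j$, then $\varphi_x(c)=R_j^2(2\lambda-\lambda^2+O(k^{-6}))$. If $i>j$, then $\|c\|>2\|x\|$, so the score is negative. This proves (i) and (ii).

For (iii), $\varphi_x(c)\le2\|x\|\|c\|\le24R_iR_j/k^6$.

For (iv), $B_j$ has weight $\lambda\ge1/(Kk)\ge k^{-3}$ in the cluster. The mean minus $\lambda\theta_j$ is an average of vectors of norm at most $R_{j-1}+r$. ∎

### B.2 Step 2 (The discrete rule)

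Put $T=2n$. We condition on two events.

**Event 1: at least $T+2$ low balls are seeded.** The expected number of seeded low balls is at least $0.42k$. By the bounded differences inequality, the event has probability $1-e^{-\gamma k}$. Choose seeded low indices $i_0<\dots<i_{T+1}$ and put $b_t=i_t-t$. This sequence is positive and nondecreasing.

**Event 2: the seeds of one ball do not split another ball.** Condition on which ball each seed falls in. A *schedule* for $B_i$ assigns each of its seeds a departure step in $\{0,\dots,T,\infty\}$. It defines an auxiliary process: run Lloyd's algorithm on $B_i$ alone, and delete each centroid at the end of its departure step. Event 2 says that for all $i\ne j$, all schedules and all times $t\le T$, no perpendicular bisector of two points of this process meets $B_j$.

For a fixed schedule, the law of the process is invariant under rotations about $\theta_i$. So each bisector has a uniformly distributed direction. It passes through $B_i$, and therefore meets $B_j$ with probability at most $\frac2\pi\arcsin(2r/\Delta_{\min})\le r$. Since $r\le k^{-2k}$, Event 2 fails with probability at most

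$$k^2K^2(T+1)(T+2)^K\,r\le e^{-k}.$$

Call a centroid a *resident* of $B_j$ if it was seeded there and has served no other ball in earlier steps. Residents lie in their balls.

**Lemma B.2.** *On these two events, the following hold at every time $t\le T+1$.*

*(i) Each centroid has norm at most $2R_{b_t}$ or has a level above $b_t$.*

*(ii) The levels $i_u-t$, for $t\le u\le T+1$, are occupied.*

*(iii) If a level $j>b_t$ has several centroids, they are all residents of $B_j$.*

*Moreover, in each step $t\le T$, the levels above $b_{t+1}$ obey the following rule. If $j$ is occupied, $B_j$ is served exactly by the centroids of level $j$. If not, all of $B_j$ goes to one centroid of the highest occupied level that $j$ sees. Each centroid of these levels moves to the level of the highest ball it serves.*

*Proof.* Statements (i)–(iii) hold at time $0$. Assume them at all times up to $t\le T$, and put $b=b_{t+1}$. By (ii), the low levels $b_t\le b$ and $b+1$ are occupied. By (i), each centroid is either *small*, with norm at most $2R_b$, or *large*, with a level above $b$.

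A point in a ball of index at most $b$ is within $4R_b$ of a small centroid. Large centroids have norm at least $k^3R_b/2$, so they serve no such ball.

For $j>b$, let $\pi(j)$ be the highest occupied level that $j$ sees. By (3), $\pi(j)\ge b+1$. By Lemma B.1(i)–(iii), only centroids of level $\pi(j)$ serve $B_j$. Hence small centroids stay small, and by Lemma B.1(iv) one of them moves to level $b$.

If $j>b$ is occupied, then $\pi(j)=j$. Each centroid of that level serves $B_j$, because it is alone there or lies in $B_j$.

Suppose $j>b$ is unoccupied. If level $\pi(j)$ has one centroid, it receives all of $B_j$. If it has several, they are residents. By induction, only residents have served their ball so far, so they follow the auxiliary process for some schedule. By Event 2, one of them again receives all of $B_j$.

A large centroid that serves only the ball of its own level moves to a point of that ball. Any other large centroid owns the whole of the highest ball it serves. By Lemma B.1(iv) it moves to that level, where it is alone. This proves the rule, and (i) and (iii) at time $t+1$.

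For (ii), the case $u=t+1$ is level $b$, treated above. For $u\ge t+2$, put $j=i_u-t-1>b$. The low level $j+1$ is occupied and is seen by every higher index. So the centroids serving $B_j$ serve no higher ball, and level $j$ is occupied at time $t+1$. ∎

Let $j>n_0$. If all levels above $j$ are occupied, the rule keeps them occupied and makes level $j$ occupied after one step. So all source and trap levels are occupied at time $T$. At time $T+1$ they are still occupied, and each of their centroids lies inside its ball.

### B.3 Step 3 (The trapped surplus)

**Lemma B.3.** *With probability at least $1-e^{-\gamma k}$, the $n$ trap balls contain at least $1.14n$ centroids at time $T+1$.*

*Proof.* By (3) and the rule, a centroid at a trap level can only move to another trap level.

Call $q<n$ *active* if $B_{y_q}$ is unseeded while $B_{x_q}$ and $B_{x_{q+1}}$ are seeded. In the first step, $B_{y_q}$ then goes to a seed of $B_{x_q}$. Every index above $y_q$ sees $x_{q+1}$, so this seed serves no higher ball and moves to level $y_q$.

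The trap balls therefore contain at least $Q$ centroids at time $T+1$, where $Q$ is the number of trap seeds plus the number of active $q$. With $\kappa=K/k\in[0.999,1.001]$,

$$\mathbb EQ=n\big(\kappa+e^{-\kappa}(1-e^{-\kappa})^2+o(1)\big)\ge1.145\,n .$$

Moving one seed changes $Q$ by at most $5$, so the bounded differences inequality gives the claim. ∎

### B.4 Step 4 (Proof of Theorem 4.2)

Say that the state is *settled at $j$* if every ball above $j$ contains a centroid and some centroid has norm at most $2R_j$. By Step 2, the state at time $T+1$ is settled at $n_0$.

In a state settled at $j$, a ball $B_i$ with $i>j$ is served only by centroids within $3r$ of $\theta_i$. The remaining balls are served only by centroids of norm at most $6R_j$. Hence the state stays settled at $j$, and centroids inside balls above $j$ never leave them. By Lemma B.1(iv), level $j$ is occupied at all later times.

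Let $j$ be the least index at which the state is settled at some time $t_0\ge T+1$. Counting the centroids in balls above $j$ with Lemma B.3 gives $K\ge(k-j)+0.14n$. Therefore $j\ge m+2$, where $m=\lfloor k/50\rfloor$.

Suppose that at some time after $t_0$ a centroid has norm at most $2R_{j-1}$. Then the balls below $j$ are served only by centroids of norm at most $6R_{j-1}$. Since level $j$ is occupied, Lemma B.1(i) and (iii) show that these centroids do not serve $B_j$. So the centroids serving $B_j$ serve nothing else and move into it. The next state is settled at $j-1$, contradicting the choice of $j$.

Thus all centroids eventually have norm greater than $2R_{m+1}$. All balls, and hence all centroids, lie in the convex cone $\{x:\langle x,u_1\rangle\ge\|x\|/3\}$. So eventually every centroid lies in the half-plane

$$H=\{x:\langle x,u_1\rangle\ge\tfrac23R_{m+1}\}.$$

Each of $\theta_1,\dots,\theta_m$ is at distance at least $\frac23R_{m+1}-R_m>\Delta_{\min}$ from $H$. The half-plane is convex and does not depend on the client. A union bound over the clients, with a smaller $\gamma$, completes the proof. ∎

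## C Proof of Theorem 4.3

Take a *hub* $\theta_0=0$ and *leaves* $\theta_i=a_ie_i$, where $e_1,\dots,e_{k-1}$ is the standard basis and $1\le a_1<\dots<a_{k-1}\le1+k^{-4}$. Then $\Phi\le3/2$. We show that the hub is never fitted, except with probability $e^{-\gamma\sqrt k}$.

### C.1 Step 1 (The first assignment)

**Lemma C.1.** *For small $r$, with probability at least $1-e^{-\gamma\sqrt k}$, each centroid at time $0$ has one of two types: (I) its cluster contains a whole leaf ball, which we call its anchor; or (II) it lies in a leaf ball and serves only that ball.*

*Proof.* Let $B_v$ be the seeded ball of least index. Write its seeds as $\theta_v+rz_\alpha$, with the $z_\alpha$ uniform in the unit ball. For small $r$, seeded balls are served by their own seeds, and unseeded balls by the seeds of $B_v$. With probability tending to $1$ as $r\to0$, each unseeded $B_j$ goes entirely to the almost surely unique maximizer of $\langle z_\alpha,\theta_j-\theta_v\rangle$.

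Let $F$ be the event that for each $\alpha$ there is an unseeded leaf $j$ with $z_{\alpha,j}>z_{\beta,j}$ for all $\beta\ne\alpha$. If $v=0$, then on $F$ every hub seed receives a whole leaf. If $v\ne0$, the seed that receives the hub minimizes $z_{\alpha,v}$. On $F$, it also maximizes $a_jz_{\alpha,j}-a_vz_{\alpha,v}$ for some unseeded leaf $j$, and so receives that leaf. In both cases every centroid has type I or II.

It remains to bound the probability of $F$. Except with probability $e^{-\gamma\sqrt k}$, at least $k/4$ leaves are unseeded and no ball has more than $\sqrt k$ seeds. Condition on such counts.

Write $z_\alpha=\rho_\alpha g_\alpha/\sqrt{k-1}$ with independent standard Gaussian vectors $g_\alpha$, and put $\eta=k^{-1/4}$. By concentration of $\|g_\alpha\|$ and $\|z_\alpha\|$, all $\rho_\alpha$ lie in $[1-\eta,1+\eta]$ except with probability $e^{-\gamma\sqrt k}$.

Choose $\xi=O(\sqrt{\log k})$ with $\mathbb P(\mathcal N(0,1)>\xi)=k^{-1/2}$. For fixed $\alpha$, consider the events

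$$g_{\alpha,j}>(1+3\eta)\xi\quad\text{and}\quad g_{\beta,j}\le\xi\ \text{ for all }\beta\ne\alpha .$$

They are independent over $j$. Each has probability at least $\gamma/\sqrt k$, since $\eta\xi^2\to0$. Together with the bounds on the $\rho$'s, each implies $z_{\alpha,j}>z_{\beta,j}$ for all $\beta\ne\alpha$. Hence

$$\mathbb P(F^c)\le e^{-\gamma\sqrt k}+\sqrt k\,(1-\gamma/\sqrt k)^{k/4},$$

as required. ∎

### C.2 Step 2 (The types persist)

Suppose every centroid has one of the two types, and perform one step. Each new centroid has the form $c=\sum_iw_i\theta_i+O(r)$, where $w_i$ is the weight of $B_i$ in its previous cluster. Put $A=a_{k-1}^2\le1+3k^{-4}$. We use the score from Appendix B.

Let $c$ have anchor $j$. Then $w_j=\max_iw_i\ge1/k$, so $\|c\|^2\le Aw_j+O(r)$. Its score on $B_j$ is at least $(2-A)/k-O(r)$. Every other centroid has $j$-th coordinate $O(r)$, and so has score at most $O(r)$ there. For small $r$, $c$ keeps its anchor.

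A centroid of type II is still in its leaf. On any other ball $B_j$ its score is at most $-1+O(r)$. The centroid that had the largest share of $B_j$ has $w_j\ge k^{-2}$. Its score on $B_j$ is at least $2k^{-2}-A-O(r)$ if $j$ is a leaf, and at least $-(1-k^{-2})A-O(r)$ if $j=0$. Both exceed $-1+k^{-2}/2$ for small $r$. So the centroid of type II again serves only its leaf.

By induction, every centroid serves a leaf at all times, so the hub is never fitted. Therefore $M^*\ge1/(2p_0)\ge e^{\gamma\sqrt k}$. ∎

## D Proof of Proposition 5.1

Cover $\mathbb R^d$ by $\nu=\nu(d)$ cones with apex $0$ and angular diameter at most $\pi/6$. Translate them to $\theta_s$. In each cone that contains another center, choose a nearest one and call it a *neighbor* of $s$.

Let $u\ne s$, and let $v$ be the neighbor in a cone containing $\theta_u$. Projecting $\theta_v$ onto the segment from $\theta_s$ to $\theta_u$ gives

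$$\|\theta_u-\theta_v\|\le\|\theta_u-\theta_s\|-\Big(\cos\frac\pi6-\sin\frac\pi6\Big)\|\theta_v-\theta_s\|<\|\theta_u-\theta_s\|-4r .$$

So if the balls of all neighbors of $s$ contain centroids, no centroid in $B_s$ serves another ball.

Suppose all balls reachable from $s$ in at most $T+1$ neighbor steps are seeded. By induction, at time $t$ all balls reachable in at most $T+1-t$ steps contain centroids. Hence $B_s$ is fitted at time $T$.

The number of balls involved is some $N\le(\nu+1)^{T+1}$. Each of them receives exactly one seed with probability

$$\frac{k!/k^k}{(k-N)!/(k-N)^{k-N}}=\prod_{j=k-N}^{k-1}\Big(\frac j{j+1}\Big)^j\ge e^{-N},$$

where $0^0=1$. This proves the first claim. The second follows by a union bound over the $k$ balls. ∎
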